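\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{question}{Question}

\DeclareMathOperator{\Inv}{Inv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\sd}{side}

\title{Status quo domains, independence of irrelevant alternatives, and the Catalan numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how large a domain of linear orders can be if some anonymous voting rule is to satisfy the Pareto principle and Arrow's independence of irrelevant alternatives on it.

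First we reduce the question to a single rule, which keeps a status quo ranking of each pair unless the voters unanimously oppose it. The reduction assumes that the original rule is defined for some even number of voters, and that no triple of alternatives is restricted to exactly the three orders of a Condorcet cycle. The second assumption is automatic if the social order always lies in the domain, if the domain is connected, or if it contains two reversed orders.

Next we prove our main result: a domain on $n$ alternatives on which the status quo rule is transitive has at most $C_n=\frac{1}{n+1}\binom{2n}{n}$ orders, and this is attained for every $n$. Equivalently, if each triple of values is assigned one of the patterns 231 and 312, in any way, then at most $C_n$ permutations avoid all the assigned patterns. Under the two assumptions, the Catalan number is therefore the exact maximum size over all anonymous rules.

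Finally we show that the maximal domains for the status quo rule give every alternative every rank, and that every restriction of a maximum domain is again maximum.
\end{abstract}

\section{Introduction}

Arrow's theorem \cite{Arrow} shows that a voting rule which treats the voters equally can satisfy the Pareto principle and independence of irrelevant alternatives (IIA) only if the voters' preferences are restricted. The best known restriction is Black's single-peaked domain \cite{Black}, which has $2^{n-1}$ orders on $n$ alternatives, and on which majority voting is transitive. A basic measure of the cost of IIA is how many orders such a restriction can leave.

This has mostly been studied for one rule at a time. For majority voting the relevant domains are the Condorcet domains. Their maximum size is known for $n\leq 8$ \cite{LMR}, and the best current construction has size of order $2.2348^n$ \cite{Spin}. Markstr\"om, Riis and Zhou \cite{MRZ}, building on \cite{DM} and \cite{BPT}, carried out the corresponding study for plurality and the Borda count. They found the maximum size $2^{n-1}$ for plurality under Nash's version of IIA, and roughly $2^{n/2}$ and $3^{n/3}$ for the Borda count under Nash's and Arrow's versions. In each of these maximum domains at most four alternatives can be ranked first. They also introduced the richness of a domain, and showed that it is at most $\lfloor n/2\rfloor+1$ for Arrow's single-peaked domains; see \cite{TTT} for later work on this. Their paper ends by noting that the small sizes may be blamed either on the rules or on the axiom. To separate the two explanations one has to maximise over the rule as well as over the domain, and that is our aim here.

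Some fairness condition is needed for this to be meaningful. On the $2(n-1)!$ orders in which two given alternatives are adjacent, one voter can rank that pair and another voter everything else, and formally there is no dictator. We will require anonymity. Domains admitting non-dictatorial rules were characterised by Kalai and Muller \cite{KM}, and anonymous rules on restricted domains have been studied by Muller \cite{Muller}, by Sethuraman, Teo and Vohra \cite{STV}, and by Nehring and Puppe \cite{NP}. These works concern the existence and the form of the rules. For the size of the domains, the only general upper bound we know of comes from Raz's theorem \cite{Raz}: a domain in which no triple appears in all six orders has size at most $c^n$, for some absolute constant $c$. See \cite{CK} for the analogous problem for larger subsets.

In Section \ref{sec:sq} we consider the rule which follows a fixed status quo order on each pair, unless all voters rank that pair the other way. We call the domains on which it is transitive \emph{status quo domains}. They include all Condorcet domains and all the plurality and Borda domains of \cite{MRZ}. We show that if any anonymous rule for an even number of voters satisfies Arrow's axioms on a domain, then that domain is a status quo domain, provided that it has no \emph{pure cycle}, that is, no triple on which it consists of exactly the orders $abc$, $bca$, $cab$. The proviso holds automatically when the outcomes of the rule belong to the domain. For monotone rules with outcomes in the domain, the connection between even electorates and unanimity rules goes back to \cite{NP}.

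Section \ref{sec:size} contains the main result, that the maximum size of a status quo domain is exactly the Catalan number
$$C_n=\frac{1}{n+1}\binom{2n}{n}\sim\frac{4^n}{\sqrt{\pi}\,n^{3/2}}.$$
Hence $C_n$ is also the largest size of a domain which can be aggregated into itself, for every number of voters, by an anonymous rule satisfying Arrow's axioms. In combinatorial terms, a status quo domain avoids one of the patterns 231 and 312 on each triple. The number of permutations which do so is known to be $C_n$ when the pattern is the same for all triples \cite{Knuth}, and, by Reading's work on Cambrian lattices \cite{Reading}, when it depends only on the middle element of the triple. For other assignments the number varies, and we prove that none of the $2^{\binom n3}$ assignments gives more.

In Section \ref{sec:rich} we show that maximal status quo domains have the highest possible richness, and that restrictions of maximum domains are maximum. We end with a discussion, which includes the cases that our results leave open.

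\section{Notation and definitions}

The set of alternatives is $[n]=\{1,\ldots,n\}$. A linear order is written as a word, with the best alternative first. The words \emph{before}, \emph{after} and \emph{last} always refer to such a ranking, while \emph{smaller} and \emph{larger} refer to the alternatives as numbers. The two \emph{rotations} of the order $abc$ are $bca$ and $cab$.

A \emph{domain} $D$ is a non-empty set of linear orders on $[n]$. Its \emph{restriction} to a subset of the alternatives is obtained by deleting all other alternatives from its orders. A \emph{Condorcet domain} is one on which the majority relation is transitive for every profile with an odd number of voters. A domain is \emph{connected} if any two of its orders are joined, within the domain, by a sequence of swaps of adjacent alternatives. Within a given class, a domain is \emph{maximal} if it is not properly contained in another, and \emph{maximum} if it has the largest size. Following \cite{MRZ}, the \emph{richness} of $D$ is the largest $k$ such that each alternative receives each of the ranks $1,\ldots,k$ in some order from $D$.

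\begin{definition}
A triple of alternatives is a \emph{pure cycle} of $D$ if the restriction of $D$ to it consists of exactly one order and its two rotations.
\end{definition}

Note that a triple on which $D$ has four or more orders is not a pure cycle, even if it can produce a majority cycle.

A \emph{rule} for $N$ voters on $D$ assigns to each profile in $D^N$ a weak order on $[n]$, so ties are allowed. It satisfies the \emph{Pareto principle} if it ranks $x$ strictly before $y$ whenever all voters do. It satisfies \emph{IIA} if its ranking of $x$ and $y$ depends only on how the voters rank $x$ and $y$. A rule with both properties is \emph{Arrovian}. A rule is \emph{anonymous} if it is invariant under permutations of the voters. We do not assume neutrality or monotonicity.

An \emph{arc} is a pair $(a,c)$ of alternatives with $a<c$. We call $a$ its \emph{small end} and $c$ its \emph{large end}. An order $\sigma$ \emph{inverts} $(a,c)$ if it ranks $c$ before $a$, and $\Inv(\sigma)$ is the set of arcs which $\sigma$ inverts. Since a tournament without cyclic triples is transitive, a set $I$ of arcs is the inversion set of an order if and only if, for all $a<b<c$,
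\begin{enumerate}
\item[(I1)] if $(a,b)\in I$ and $(b,c)\in I$ then $(a,c)\in I$;
\item[(I2)] if $(a,c)\in I$ then $(a,b)\in I$ or $(b,c)\in I$.
\end{enumerate}

\section{Status quo domains and anonymous voting rules}\label{sec:sq}

\subsection{The status quo rule}

\begin{definition}
Let $o$ be a linear order. The \emph{status quo rule} for $o$ ranks each pair of alternatives as $o$ does, unless all voters rank the pair the other way, in which case it follows the voters.

A domain $D$ is a \emph{status quo domain for} $o$ if there is no triple on which the restriction of $D$ contains both rotations of the restriction of $o$. It is a \emph{status quo domain} if this holds for some $o$, which need not belong to $D$.
\end{definition}

After renaming the alternatives we may take $o=12\ldots n$. A \emph{sign function} $s$ assigns to each triple $a<b<c$ a value $s(a,b,c)\in\{L,R\}$, where $L$ forbids the order $cab$ and $R$ forbids the order $bca$. Let $D_s$ be the set of all linear orders which have no forbidden restriction. The status quo domains for $12\ldots n$ are then the domains contained in some $D_s$.

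Given $s$ and $a<b<c$, the \emph{side arc of $(a,c)$ at $b$} is $(a,b)$ if $s(a,b,c)=L$, and $(b,c)$ if $s(a,b,c)=R$. We write $\sd(e)$ for the set of side arcs of $e$. A set $I$ of arcs is \emph{closed} if it satisfies (I1) and contains $\sd(e)$ for every $e\in I$. Intersections of closed sets are closed, and so is the set of all arcs. Hence each set $M$ of arcs lies in a smallest closed set $\cl(M)$. When $s$ depends only on the middle alternative, the closed sets are the compressed inversion sets used in \cite{Reading}.

\begin{lemma}\label{lem:closed}
The closed sets are exactly the inversion sets of the orders in $D_s$.
\end{lemma}
\begin{proof}
A closed set satisfies (I1) and (I2), so it is an inversion set. On a triple $a<b<c$, the only order which inverts $(a,c)$ but not $(a,b)$ is $cab$, and the only order which inverts $(a,c)$ but not $(b,c)$ is $bca$. So an inversion set is closed exactly when its order has no forbidden restriction.
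\end{proof}

\begin{proposition}\label{prop:rule}
If $D$ is a status quo domain for $o$, then the status quo rule for $o$ is an anonymous Arrovian rule on $D$ for every number of voters. On $D_s$ its outcomes belong to $D_s$. If $D$ is not a status quo domain for $o$, then the rule gives a cycle for some profile with two voters.
\end{proposition}
\begin{proof}
Let $o=12\ldots n$ and $D\subseteq D_s$. The rule reverses exactly the arcs in the intersection of the voters' inversion sets. This set is closed, so the outcome is an order in $D_s$. Anonymity, IIA and the Pareto principle are immediate.

If $o$ ranks a triple as $abc$ and two voters rank it as $bca$ and $cab$, then the rule puts $a$ before $b$, $b$ before $c$, and $c$ before $a$.
\end{proof}

Electing the available alternative which the status quo rule ranks highest gives a single-winner rule. Its winner does not change when losers are removed, so it satisfies Nash's version of IIA, as used in \cite{DM,MRZ}.

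The domains for plurality and the Borda count under Nash's IIA are Condorcet domains \cite{DM,MRZ}. Those for the Borda count under Arrow's IIA are the \emph{hierarchically cyclic} domains of \cite{BPT}. In these the alternatives are divided into blocks, all orders list the blocks in the same sequence, and the restriction to each block either consists of cyclic shifts of one order or has size at most 2.

\begin{proposition}\label{prop:examples}
Condorcet domains and hierarchically cyclic domains are status quo domains.
\end{proposition}
\begin{proof}
For a Condorcet domain take any $o\in D$. If both rotations of $o$ occurred on a triple, three voters could produce a majority cycle.

For a hierarchically cyclic domain let $o$ list the blocks in their common sequence. On a block of cyclic shifts let $o$ be the reverse of one of the shifts, and on any other block let it be one of the at most two orders used there. On a triple inside a block of the first kind no rotation of $o$ occurs, and inside a block of the second kind at most one does. In a triple which meets several blocks, some alternative has the same position in $o$ and in all orders of $D$, whereas a rotation moves all three.
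\end{proof}

\subsection{Other anonymous rules}

Let an anonymous Arrovian rule on $D$ be given for an even number $N\geq 2$ of voters. We break its ties by a fixed linear order, and let each of two voters cast $N/2$ identical ballots. This gives an anonymous Arrovian rule $F$ for two voters whose outcomes are linear orders.

We define the \emph{default tournament} of $F$ as follows. If all orders in $D$ rank $x$ before $y$, then $x\to y$. If $D$ contains both rankings of the pair, then $x\to y$ when $F$ ranks $x$ before $y$ at a profile where the two voters disagree on the pair. By IIA and anonymity the choice of profile does not matter. Together with the Pareto principle this shows that $F$ follows the default tournament on each pair, except when both voters oppose it.

\begin{lemma}\label{lem:cycle}
Every cyclic triple of the default tournament is a pure cycle of $D$.
\end{lemma}
\begin{proof}
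Assume that $a\to b\to c\to a$. For $\sigma\in D$ let $K(\sigma)$ be the set of those three edges which $\sigma$ opposes. This set has size 1 or 2. Any two sets $K(\sigma)$ and $K(\sigma')$ intersect, since otherwise $F(\sigma,\sigma')$ would contain the cycle. By the definition of the tournament no edge lies in all of the sets. Hence none of them has size 1, and all three sets of size 2 occur. So the restriction of $D$ is $\{cba,bac,acb\}$.
\end{proof}

\begin{theorem}\label{thm:reduction}
Let $D$ be a domain without pure cycles. Then $D$ admits an anonymous Arrovian rule for some even number of voters if and only if $D$ is a status quo domain.
\end{theorem}
\begin{proof}
Given such a rule, the default tournament is a linear order $o$ by Lemma \ref{lem:cycle}. Then $F$ is the status quo rule for $o$ with two voters. Both directions now follow from Proposition \ref{prop:rule}.
\end{proof}

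Pure cycles are excluded by each of several common assumptions. The first one below is part of the definition of an aggregator in \cite{NP}.

\begin{lemma}\label{lem:nopure}
A domain $D$ has no pure cycle if one of the following holds.
\begin{enumerate}
\item Some anonymous Arrovian rule on $D$, for an even number of voters, has all its outcomes in $D$.
\item $D$ is connected.
\item $D$ contains an order and its reverse.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that $D$ restricts to $\{abc,bca,cab\}$. No two of these orders differ by an adjacent swap, and no two are each other's reverses, which rules out 2 and 3.

Each of the three orders satisfies exactly two of the statements ``$a$ before $b$'', ``$b$ before $c$'' and ``$c$ before $a$''. For any two of the statements there are two voters who disagree on both, and who both accept the third. In case 1 the outcome of $F$ is again one of the three orders, so the default tournament satisfies exactly one out of any two of the three statements. This is impossible.
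\end{proof}

\section{The maximum size of a status quo domain}\label{sec:size}

The size of $D_s$ depends on $s$. For $n=4$ we get 14 orders if all signs are $R$, but 13 if $s(2,3,4)$ is changed to $L$. Our main result is that the constant sign functions can never be beaten.

\begin{theorem}\label{thm:main}
The maximum size of a status quo domain on $n$ alternatives is $C_n$.
\end{theorem}

We will describe each order in $D_s$ by a small set of arcs which generates its inversions, and then show that this set can be recovered from its ends alone. Describing a permutation by the arcs of its descents is the idea behind Reading's arc diagrams \cite{Arcs}, and recording the ends of the descents as a lattice path goes back to Fran\c{c}on and Viennot \cite{FV}. However, the descents will not work here. If $n=4$, $s(2,3,4)=R$ and all other signs are $L$, then $D_s$ contains both 3241 and 4231, and in both the descents have small ends $\{1,2\}$ and large ends $\{3,4\}$. We will instead represent these orders by $\{(1,4),(2,3)\}$ and $\{(1,2),(2,4)\}$.

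\subsection{Reduced sets}

We fix a sign function $s$. For a set $M$ of arcs and $e\in M$ let
$$\tau_e=\cl\bigl((M\setminus\{e\})\cup\sd(e)\bigr).$$

\begin{definition}
The set $M$ is \emph{reduced} if $e\notin\tau_e$ for every $e\in M$. The \emph{type} of $M$ is the pair $(A,B)$, where $A$ is the set of small ends and $B$ the set of large ends of its arcs.
\end{definition}

\begin{lemma}\label{lem:reduced}
Every closed set is the closure of a reduced set. In a reduced set no two arcs have the same small end, and no two have the same large end.
\end{lemma}
\begin{proof}
Give $(a,c)$ the weight $3^{c-a}$. Among the side arcs of $(a,c)$ there are at most two of each length $1,\ldots,c-a-1$, so their total weight is less than that of $(a,c)$. For a closed set $I$ choose $M$ of minimum total weight with $\cl(M)=I$. If $e\in\tau_e$ for some $e\in M$, then $(M\setminus\{e\})\cup\sd(e)$ has the same closure and smaller weight. So $M$ is reduced.

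Next let $a<b<c$, and assume that a set $M$ contains $e=(a,c)$ and an arc $f\in\{(a,b),(b,c)\}$. If $f$ is the side arc of $e$ at $b$, then $f\in\tau_f$, since $e\in\tau_f$. Otherwise $\tau_e$ contains both $(a,b)$ and $(b,c)$, and hence $e$. In neither case is $M$ reduced.
\end{proof}

The core of the proof is the following statement.

\begin{proposition}\label{prop:unique}
For any sign function, two reduced sets of the same type are equal.
\end{proposition}

An alternative may be the large end of one arc and the small end of another. We first remove this complication.

\begin{lemma}\label{lem:matching}
It suffices to prove Proposition \ref{prop:unique} for reduced sets which are perfect matchings of the set of alternatives.
\end{lemma}
\begin{proof}
Let $M\neq M'$ be reduced sets of type $(A,B)$, and let $v\in A\cap B$. Replace $v$ by two consecutive alternatives $v^-<v^+$. A triple containing at most one of them inherits its sign, and we put $s(a,v^-,v^+)=L$ and $s(v^-,v^+,c)=R$. These new signs only forbid orders with $v^+$ before $v^-$. So replacing $v$ by the word $v^-v^+$ turns each order in $D_s$ into an order in the new domain.

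In both $M$ and $M'$ replace the large end $v$ by $v^-$ and the small end $v$ by $v^+$. The new sets are distinct and have a common type. To see that they are reduced, let $e\in M$ become $\hat e$, and replace $v$ by $v^-v^+$ in the order with inversion set $\tau_e$. The resulting order inverts all arcs of the new set except $\hat e$. It also inverts the side arcs of $\hat e$, since an alternative strictly between the ends of $\hat e$ comes from one strictly between the ends of $e$. Its inversion set is closed, and therefore $\hat e\notin\tau_{\hat e}$. The same applies to $M'$.

We repeat this until $A\cap B=\emptyset$, and then delete all alternatives outside $A\cup B$. The restriction of a closed set is closed for the restricted sign function, so the two sets remain reduced. By Lemma \ref{lem:reduced} they are now perfect matchings.
\end{proof}

\subsection{Exposed arcs and leading sets}

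In this subsection $M$ is a non-empty reduced perfect matching. We identify a subset $S\subseteq M$ with the set of ends of its arcs, so for an alternative $x$ the notation $x\in S$ means that the arc containing $x$ is in $S$.

For non-empty $S\subseteq M$ let $\alpha_S$ be the order with
$$\Inv(\alpha_S)=\bigcap_{e\in S}\tau_e.$$
By Lemma \ref{lem:closed} this order exists and belongs to $D_s$. We will use three properties.
\begin{enumerate}
\item[(P1)] An arc of $M$ is inverted by $\alpha_S$ if and only if it is not in $S$.
\item[(P2)] For all $g,h\in M$ we have $\sd(g)\subseteq\tau_h$. So $\alpha_S$ inverts all side arcs of all arcs of $M$.
\item[(P3)] If $\emptyset\neq S'\subseteq S$, then $\Inv(\alpha_S)\subseteq\Inv(\alpha_{S'})$.
\end{enumerate}
Here (P1) holds because $M$ is reduced. For (P2), the case $h=g$ is the definition of $\tau_g$, and for $h\neq g$ the closed set $\tau_h$ contains $g$.

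\begin{lemma}\label{lem:sep}
Let $e=(z,Z)$ and $g=(u,U)$ be arcs in $S$ with $Z<U$. If $\alpha_S$ ranks $z$ before $U$ and $U$ before $Z$, then $Z<u$.
\end{lemma}
\begin{proof}
Assume that $u<Z$. By (P1), $\alpha_S$ ranks $u$ before $U$, and hence before $Z$. So $(u,Z)$ is not inverted, and by (P2) the side arc of $g$ at $Z$ is $(Z,U)$.

Suppose that $u<z$. Since $(z,U)$ is not inverted, the side arc of $g$ at $z$ is $(u,z)$. Then $\tau_g$ contains $(u,z)$, $(z,Z)$ and $(Z,U)$, and therefore $g$. This contradicts that $M$ is reduced.

Suppose instead that $z<u$. Since $(u,Z)$ is not inverted, the side arc of $e$ at $u$ is $(z,u)$. Every $\tau_h$ now contains $(z,u)$ and $(Z,U)$, as well as at least one of $(z,Z)$ and $(u,U)$. So every $\tau_h$ contains $(z,U)$. This contradicts that $\alpha_S$ ranks $z$ before $U$.
\end{proof}

\begin{definition}
Let $\emptyset\neq S\subseteq S^*\subseteq M$ and $\alpha=\alpha_{S^*}$. An arc $(z,Z)\in S$ is \emph{exposed} in $S$ with respect to $\alpha$ if $Z$ is the last element of $\{w\in S: w\geq z\}$ in $\alpha$.
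\end{definition}

\begin{lemma}\label{lem:exposed}
With $S$ and $\alpha$ as in the definition, the following hold in the order $\alpha$.
\begin{enumerate}
\item The last element of $S$ is the large end of an exposed arc.
\item If $(z,Z)$ is exposed, then every $w\in S$ with $z<w<Z$ is before $z$.
\item If $(z,Z)$ is exposed and some $w\in S$ with $w>Z$ is after $z$, then the last element of $\{w\in S:w>Z\}$ is the large end of an exposed arc.
\end{enumerate}
\end{lemma}
\begin{proof}
By (P1) each small end in $S$ comes before its larger partner. So for any $t$, the last element of a non-empty set $\{w\in S:w>t\}$ is a large end. This gives part 1.

In part 2, $w$ is before $Z$, so $(w,Z)$ is not inverted. By (P2) the side arc at $w$ is $(z,w)$, and this arc is inverted.

In part 3, let $U$ be the last element in question and $(u,U)$ its arc. Then $U$ is after $z$ by assumption, and before $Z$ since $(z,Z)$ is exposed. Lemma \ref{lem:sep}, applied to $S^*$, gives $u>Z$. Hence $(u,U)$ is exposed.
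\end{proof}

\begin{definition}
A set $S\subseteq M$ is \emph{leading} if $\alpha_S$ inverts every arc $(x,w)$ with $x\notin S$ and $w\in S$. It is \emph{strongly leading} if $\alpha_M$ inverts every such arc. The empty set has both properties.
\end{definition}

Here $(x,w)$ ranges over all pairs of alternatives with $x<w$. By (P3) a strongly leading set is leading.

\begin{lemma}\label{lem:chain}
The arcs of $M$ can be listed as $e_1,\ldots,e_k$ so that every set $\{e_1,\ldots,e_i\}$ is strongly leading.
\end{lemma}
\begin{proof}
The set $M$ is strongly leading, so it suffices to show that we can remove an arc from any non-empty strongly leading set $S$ and keep the property. Among the arcs exposed in $S$ with respect to $\alpha_M$, let $e=(z,Z)$ have the largest large end. By parts 2 and 3 of Lemma \ref{lem:exposed}, every $w\in S\setminus\{e\}$ with $w>z$ is before $z$ in $\alpha_M$, and so also before $Z$. Hence $S\setminus\{e\}$ is strongly leading.
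\end{proof}

\begin{lemma}\label{lem:remove}
If $S$ is leading and $e$ is any arc exposed in $S$ with respect to $\alpha_S$, then $S\setminus\{e\}$ is leading.
\end{lemma}
\begin{proof}
Let $e=(z,Z)$ and $S'=S\setminus\{e\}$, which we may assume is non-empty. Let $x<w$, with $x\notin S'$ and $w\in S'$. If $x\notin S$, then $\alpha_S$ inverts $(x,w)$, and by (P3) so does $\alpha_{S'}$.

Otherwise $x\in\{z,Z\}$. If $w<Z$, then $x=z$ and we use Lemma \ref{lem:exposed}(2) and (P3). If $w>Z$, then $\alpha_S$ inverts $(Z,w)$ because $e$ is exposed. So $\alpha_{S'}$ inverts $(Z,w)$ by (P3) and $(z,Z)$ by (P1), and therefore also $(z,w)$.
\end{proof}

\subsection{Comparing two reduced sets}

Now let $M$ and $M'$ be non-empty reduced perfect matchings of the same type $(A,B)$. The notions of the previous subsection apply to both, and we write $\beta_T$ for the order associated with $T\subseteq M'$. For a set $Q$ of alternatives let
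$$d(Q)=|Q\cap B|-|Q\cap A|.$$
Thus $d$ is additive, and it vanishes on every arc of $M$ and of $M'$. For $S\subseteq M$ and $T\subseteq M'$ we let $S\cap T$ denote the set of alternatives which lie in both.

\begin{lemma}\label{lem:key}
If $S\subseteq M$ and $T\subseteq M'$ are leading, then $d(S\cap T)\leq 0$.
\end{lemma}
\begin{proof}
Take a counterexample with $|S|+|T|$ minimum. Both sets are non-empty. We write $\alpha=\alpha_S$ and $\beta=\beta_T$, and arcs of $S$ and $T$ will be called exposed with respect to $\alpha$ and $\beta$, respectively.

Let $e=(z,Z)$ be exposed in $S$. By Lemma \ref{lem:remove} and minimality, removing $e$ from $S$ must decrease $d(S\cap T)$. This happens only if $Z\in T$ and $z\notin T$. The same argument applies to $T$. So for all exposed arcs $e=(z,Z)$ of $S$ and $f=(y,Y)$ of $T$ we have
\begin{equation}\label{eq:ends}
Z\in T,\qquad z\notin T,\qquad Y\in S,\qquad y\notin S.
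\end{equation}

We first show that two such arcs always have $Y\neq Z$. Assume that $Y=Z$. By \eqref{eq:ends} we have $y\neq z$, and by symmetry we may assume that $y<z$. In $\alpha$, $z$ is before $Z$ by (P1), and $Z$ is before $y$ since $S$ is leading. As $\alpha\in D_s$, this forces $s(y,z,Z)=L$. So $(y,z)$ is a side arc of $f=(y,Z)$. By (P2) and (P1), $\beta$ ranks $z$ before $y$ and $y$ before $Z$. But $T$ is leading, $z\notin T$ and $Z\in T$, so $\beta$ ranks $Z$ before $z$. This is a contradiction.

Next, call such a pair $(e,f)$ of exposed arcs \emph{critical} if either
\begin{itemize}
\item $Y<Z$, and $Z$ is the last element of $\{w\in S:w\geq Y\}$ in $\alpha$, or
\item $Z<Y$, and $Y$ is the last element of $\{w\in T:w\geq Z\}$ in $\beta$.
\end{itemize}
A critical pair exists: by Lemma \ref{lem:exposed}(1) we can let $Z$ be the last element of $S$ in $\alpha$, and $Y$ the last element of $T$ in $\beta$. Choose a critical pair with $\min(Y,Z)$ as large as possible. By symmetry we may assume that $Y<Z$, so that $y<Y<Z$.

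Since $Y\in S$ and the pair is critical, $\alpha$ ranks $Y$ before $Z$. Since $y\notin S$ and $S$ is leading, $\alpha$ ranks $Z$ before $y$. This forces $s(y,Y,Z)=L$, so $f=(y,Y)$ is a side arc of $(y,Z)$. The closed set $\Inv(\beta)$ does not contain $f$, and therefore it does not contain $(y,Z)$. Thus $Z$ is an element of $T$ which is larger than $Y$ and comes after $y$ in $\beta$.

By Lemma \ref{lem:exposed}(3), the last element $U$ of $\{w\in T:w>Y\}$ in $\beta$ is the large end of an exposed arc $g$ of $T$. We have seen that $U\neq Z$. If $U<Z$, then $Z$ is the last element of $\{w\in S:w\geq U\}$ in $\alpha$, because $U>Y$. If $Z<U$, then $U$ is the last element of $\{w\in T:w\geq Z\}$ in $\beta$, because $Z>Y$. In both cases $(e,g)$ is critical and $\min(U,Z)>Y$, which contradicts the choice of $(e,f)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unique}]
By Lemma \ref{lem:matching} we may assume that $M$ and $M'$ are perfect matchings as above. Let $S\subseteq M$ and $T\subseteq M'$ be strongly leading. We claim that $d(S\cap T)=0$.

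Lemma \ref{lem:key} gives $d(S\cap T)\leq 0$. For the other inequality, reverse the numbering of the alternatives and interchange the signs $L$ and $R$. If arcs are viewed as unordered pairs, this changes neither condition (I1) nor the side arcs of any arc. So the closed sets, the sets $\tau_e$ and their intersections are unchanged, and $M$ and $M'$ remain reduced. Small and large ends change roles, so $d$ is replaced by $-d$, and the complements $\overline S=M\setminus S$ and $\overline T=M'\setminus T$ are strongly leading in the new numbering. Lemma \ref{lem:key} now gives $d(\overline S\cap\overline T)\geq 0$. Since $d$ vanishes on $S$, on $T$ and on the set of all alternatives, inclusion--exclusion gives $d(\overline S\cap\overline T)=d(S\cap T)$. This proves the claim.

List $M$ as $e_1,\ldots,e_k$ and $M'$ as $f_1,\ldots,f_k$ according to Lemma \ref{lem:chain}. For $0\leq i,j\leq k$ let $S_i$ consist of the first $i$ arcs of $M$ and $T_j$ of the first $j$ arcs of $M'$. For all $i,j\geq 1$ we get
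$$d(e_i\cap f_j)=d(S_i\cap T_j)-d(S_{i-1}\cap T_j)-d(S_i\cap T_{j-1})+d(S_{i-1}\cap T_{j-1})=0.$$
So an arc of $M$ and an arc of $M'$ never have exactly one end in common. Every arc of $M$ meets some arc of $M'$, and hence $M=M'$.
\end{proof}

\subsection{Counting the types}

Call a pair $(A,B)$ of subsets of $[n]$ \emph{admissible} if $|A|=|B|$ and $|B\cap[j]|\leq|A\cap[j-1]|$ for all $j\in[n]$. Equivalently, the sets have the same size, and for each $i$ the $i$th smallest element of $A$ is smaller than the $i$th smallest element of $B$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For each $\sigma\in D_s$ choose a reduced set $M(\sigma)$ with closure $\Inv(\sigma)$. By Lemma \ref{lem:reduced} such a set exists and its type is admissible. By Proposition \ref{prop:unique} the type determines $M(\sigma)$, and hence $\sigma$.

To count the admissible pairs we use the standard encoding by a path with $2n$ steps. Step $2j-1$ goes down if $j\in B$ and up otherwise, and step $2j$ goes up if $j\in A$ and down otherwise. This is a bijection from all pairs of subsets to all such paths. The heights after $2j-1$ and $2j$ steps are
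$$1+2\bigl(|A\cap[j-1]|-|B\cap[j]|\bigr)\qquad\text{and}\qquad 2\bigl(|A\cap[j]|-|B\cap[j]|\bigr).$$
So the admissible pairs correspond to the Dyck paths, of which there are $C_n$. Hence $|D_s|\leq C_n$.

If all signs are $R$, then $D_s$ is the set of 231-avoiding permutations, which has size $C_n$ \cite{Knuth}.
\end{proof}

We can now return to general anonymous rules.

\begin{theorem}\label{thm:anon}
Let $D$ be a domain on $n$ alternatives which admits an anonymous Arrovian rule for some even number of voters.
\begin{enumerate}
\item If $D$ has no pure cycle, then $|D|\leq C_n$. In particular this holds if the outcomes of the rule lie in $D$, if $D$ is connected, or if $D$ contains an order and its reverse.
\item If $D$ has $t$ pure cycles, then $|D|\leq (3/2)^t\,C_n$.
\end{enumerate}
For every $n$ there is a domain of size $C_n$ which admits, for every number of voters, an anonymous Arrovian rule with outcomes in the domain.
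\end{theorem}
\begin{proof}
Part 1 follows from Theorems \ref{thm:reduction} and \ref{thm:main} and Lemma \ref{lem:nopure}. The last statement follows from Proposition \ref{prop:rule}, with all signs equal to $R$.

For part 2, let $r$ be the number of cyclic triples in the default tournament, so that $r\leq t$ by Lemma \ref{lem:cycle}. We show by induction that $|D|\leq(3/2)^rC_n$. If $r=0$, then $D$ is a status quo domain, as in the proof of Theorem \ref{thm:reduction}. Otherwise choose a cyclic triple, and delete the orders which have the least frequent of the three restrictions to it. This leaves a domain $D'$ with $|D'|\geq\frac23|D|$, to which we restrict $F$. A cyclic triple of the new default tournament is a pure cycle of $D'$. So $D'$ contains both rankings of each of its pairs, and the triple was cyclic in the old tournament too. The chosen triple is not a pure cycle of $D'$, so $r$ has decreased.
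\end{proof}

\section{Richness and restrictions of status quo domains}\label{sec:rich}

A large domain may still have very few possible winners, as the plurality domains of \cite{MRZ} show. For the status quo rule this does not happen.

\begin{proposition}\label{prop:rich}
Every maximal status quo domain on $n$ alternatives has richness $n$.
\end{proposition}
\begin{proof}
After renaming the alternatives the domain is $D_s$ for some $s$. Given an alternative $x$ and a rank $r$, start with $12\ldots n$ and reverse the interval with endpoints $x$ and $r$. This gives $x$ rank $r$. Each triple $a<b<c$ appears as $abc$, $bac$, $acb$ or $cba$, and none of these is forbidden.
\end{proof}

Another way to measure the diversity of a domain is by the sizes of its restrictions \cite{Local}. The maximum status quo domains are optimal within their class in this sense too, for all subsets at once.

\begin{proposition}\label{prop:local}
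If a status quo domain on $n$ alternatives has size $C_n$, then its restriction to any $m$ alternatives has size $C_m$.
\end{proposition}
\begin{proof}
The restriction is a status quo domain, so it has size at most $C_m$. The domain itself may be taken to be $D_s$, and by the proof of Theorem \ref{thm:main} every admissible pair is the type of some $M(\sigma)$. For a set $Q$ of $m$ alternatives there are $C_m$ admissible pairs with $A,B\subseteq Q$. For each of the corresponding orders $\sigma$, the set $\Inv(\sigma)$ is the closure of those inversions which have both ends in $Q$. So these $C_m$ orders have distinct restrictions to $Q$.
\end{proof}

In particular, a maximum domain has 14 orders on every set of four alternatives. We do not know whether the converse holds.

\begin{problem}
Characterise the sign functions with $|D_s|=C_n$. Is it sufficient that every restriction of $D_s$ to four alternatives has size 14?
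\end{problem}

\section{Discussion}

In this paper we have found the maximum size of a status quo domain. We have also shown that no anonymous Arrovian rule for an even number of voters can do better on a domain without pure cycles. Table \ref{tab:sizes} compares the result with those for the classical rules.

\begin{table}[h]
\centering
\begin{tabular}{llrl}
\toprule
Rule & Maximum domain size & $n=8$ & Source\\
\midrule
Borda count, Nash's IIA & $2^{\lfloor n/2\rfloor}$ & 16 & \cite{MRZ}\\
Borda count, Arrow's IIA & $\Theta(3^{n/3})$ & 18 & \cite{MRZ}\\
Plurality, Nash's IIA & $2^{n-1}$ & 128 & \cite{MRZ}\\
Majority & $\Omega(2.2348^n)$ & 224 & \cite{Spin,LMR}\\
Status quo rule & $C_n=\Theta(4^n/n^{3/2})$ & 1430 & Theorem \ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{The largest domains on which different rules satisfy IIA}\label{tab:sizes}
\end{table}

Both of the explanations offered in \cite{MRZ} turn out to play a part. The scarcity of winners is due to the particular rules, since anonymity and IIA are compatible with full richness. The choice of rule also costs an exponential factor in size. On the other hand, under the assumptions of Theorem \ref{thm:anon}(1), the drop from $n!$ orders to $C_n$ is forced by the axioms themselves. The rule which attains this limit is not neutral, and it lets each voter block any change from the status quo. We regard it as a benchmark for what IIA permits, rather than as a proposal for elections.

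Two cases remain open. Our reduction does not cover rules which are defined only for odd numbers of voters, although majority voting is covered through Proposition \ref{prop:examples}. For domains with pure cycles, other than status quo domains, we have only the weaker bound in Theorem \ref{thm:anon}(2). By Arrow's theorem, a domain which admits an anonymous Arrovian rule for at least two voters has no triple appearing in all six orders. Both cases would therefore be settled by a positive answer to the following question, which asks for an exact form of Raz's theorem.

\begin{question}
Does every domain on $n$ alternatives with more than $C_n$ orders have a triple of alternatives on which all six orders appear?
\end{question}

\end{document}
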